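# Two-sided approximation bounds for slice-matching operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slice-matching step moves a source measure towards a target by solving one-dimensional transport problems along an orthonormal basis. Li and Moosmüller showed that one step recovers a map $T$ with error at most $2\varepsilon$, where $\varepsilon$ is the distance from $T$ to the shifts and scalings. We prove that, for a random basis, $\varepsilon$ is the true order of the error. If the source density is at most $K^n$ times the uniform density of a ball in $\mathbb R^n$, the mean squared error is at least $(3K)^{-6}\varepsilon^2$ for every square-integrable $T$. For isotropic convex bodies and smooth isotropic log-concave sources, the mean squared error for optimal maps lies between $(1-C/n)\varepsilon^2$ and $(2+C/\sqrt n)\varepsilon^2$, and the constants $1$ and $2$ are optimal. We also prove a converse on the level of measures, and a dimension-free stability estimate for the inequality $nSW_2^2\le W_2^2$ that holds for arbitrary compactly supported targets.

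## 1. Introduction

Many tasks in generative modeling and image processing ask for a map that carries one probability distribution to another. Optimal transport provides a canonical choice, but in high dimensions it is costly to compute. Slice matching, introduced by Pitié, Kokaram and Dahyot [15], replaces it by transport problems on lines, which are solved by sorting.

Convergence of the resulting iteration is studied in [12, 16]. Li and Moosmüller [13] analysed a single step and gave conditions under which it is already accurate. We ask two questions about their result: (A) are conditions of this kind also necessary, in a quantitative sense? (B) what are the correct constants?

### 1.1. Slice-matching maps

Let $n\ge2$. Let $\sigma$ be an absolutely continuous probability measure on $\mathbb R^n$ with finite second moment, let $T\in L^2(\sigma;\mathbb R^n)$, and put $\mu=T_\sharp\sigma$. For $P=[\theta_1,\dots,\theta_n]\in O(n)$, the slice-matching map and the slice-matching operator are
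$$
T_P(x)=\sum_{i=1}^n T_{\sigma^{\theta_i}}^{\mu^{\theta_i}}(x\cdot\theta_i)\,\theta_i,\qquad \mathcal U(\sigma,\mu,P)=(T_P)_\sharp\sigma .
$$
Here $\sigma^\theta$ is the image of $\sigma$ under $x\mapsto x\cdot\theta$, and $T_{\sigma^\theta}^{\mu^\theta}$ is the nondecreasing transport map.

Let $\mathcal S=\{x\mapsto ax+b: a>0,\ b\in\mathbb R^n\}$. Let $\mathfrak S(P)$ be the set of *$P$-compatible maps* $\sum_i f_i(x\cdot\theta_i)\theta_i$ with nondecreasing $f_i$. We set
$$
\varepsilon(T)=\inf_{S\in\mathcal S}\|T-S\|_\sigma,\qquad \varepsilon(\sigma,\mu)=\inf_{S\in\mathcal S}W_2(S_\sharp\sigma,\mu).
$$

The recovery theorem [13, Theorem 1.1] states that $\|T-T_P\|_\sigma\le2\varepsilon(T)$. It also states that $\|T-T_Q\|_\sigma\le C\|P-Q\|_F$ for $T\in\mathfrak S(P)$, which is derived there assuming a uniform Lipschitz bound on the maps $T_{\sigma^\theta}^{\mu^\theta}$. The only converse in [13] is qualitative: a differentiable map that is recovered exactly for every $P$ is a shift and scaling.

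The closest later work is that of Han [7] on the deficit
$$
D(\sigma,\mu)=W_2^2(\sigma,\mu)-nSW_2^2(\sigma,\mu)\ge0,
$$
which also appears in [13, Theorem 1.2]. Han shows that $D$ vanishes exactly when the optimal map is $ax+b$ with $a\ge0$. He proves stability under two hypotheses: a Lipschitz bound on the one-dimensional maps, and positivity of a spectral gap that he calls the sliced Poincaré–Korn constant. He computes this constant for the standard Gaussian and bounds it for bounded perturbations of the Gaussian and on compact classes of fields. He also shows that it degenerates for anisotropic Gaussians.

### 1.2. Main contributions

Throughout, $\mathbf P$ is Haar distributed on $O(n)$. A measure is *isotropic* if it has mean zero and identity covariance.

We call $\sigma$ *$(K,R)$-bounded* if its density satisfies $\rho\le K^n\mathbf 1_B/|B|$ for some ball $B$ of radius $R$. Every bounded, compactly supported density has this property for some $K\ge1$. For example, a density on $[0,1]^n$ bounded by $M^n$ has it with $K=2.1M$. No smoothness, lower bound or connectedness is required.

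**Theorem 1.1** (Recovery and approximation: summary of Corollary 3.2, Proposition 4.1 and Corollary 4.3). *Let $T\in L^2(\sigma;\mathbb R^n)$ and $\mu=T_\sharp\sigma$.*

1. *If $\sigma$ is $(K,R)$-bounded, then*
$$
(3K)^{-6}\,\varepsilon(T)^2\le\mathbb E\|T-T_{\mathbf P}\|_\sigma^2\le4\,\varepsilon(T)^2 .
$$

2. *Let $\sigma$ be isotropic. Assume that* (a) *$\sigma$ is uniform on a convex body, or* (b) *$\rho=e^{-U}$ with $U\in C^2(\mathbb R^n)$ and $0\preceq\nabla^2U\preceq\beta I$. Then*
$$
\mathbb E\|T-T_{\mathbf P}\|_\sigma^2\ge\Big(1-\frac Cn\Big)\varepsilon(T)^2 .
$$
*If $T$ is the optimal map, then also*
$$
\mathbb E\|T-T_{\mathbf P}\|_\sigma^2\le\Big(2+\frac C{\sqrt n}\Big)\varepsilon(T)^2 .
$$
*The constant $C$ is universal in case* (a) *and depends only on $\beta$ in case* (b). *The constants $1$ and $2$ and the order $1/n$ are optimal for each such source. In case* (a), *the factor $1-C/n$ can be replaced by $\max\{c,1-C/n\}$ with a universal $c>0$.*

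3. *For any $\sigma$, any $P,Q\in O(n)$ and any $L$-Lipschitz $G\in\mathfrak S(P)$,*
$$
\|T-T_Q\|_\sigma\le2\|T-G\|_\sigma+2\big(\|\Sigma_\mu\|_{\rm op}^{1/2}+L\|\Sigma_\sigma\|_{\rm op}^{1/2}\big)\|P-Q\|_F,
$$
*where $\Sigma_\sigma,\Sigma_\mu$ are the covariance matrices.*

The upper bound in part 1 is the one from [13]. The lower bounds answer question (A). Part 2 answers (B): in high dimensions the factor $2$ of [13] becomes $\sqrt2$ in root mean square, and a random step improves on the best shift and scaling by a fraction of at most $C/n$. Log-concavity and isotropy alone give no uniform lower bound (Example 4.1). Part 3 is elementary. It extends the second assertion of [13, Theorem 1.1] to approximately compatible maps and removes the hypothesis on all slices.

Our second result concerns measures. We write $s(\mu)=(\operatorname{tr}\Sigma_\mu)^{1/2}$.

**Theorem 1.2** (Affine effects: summary of Proposition 5.1 and Corollary 5.2). *Let $\sigma$ be $(K,R)$-bounded. Let $\mu$ be any probability measure, other than a point mass, supported in a ball of radius $R'$. With $\varepsilon=\varepsilon(\sigma,\mu)$,*
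$$
(5K)^{-8}\frac R{R'}\,\varepsilon^2\le D(\sigma,\mu)\le2\,\frac{s(\sigma)}{s(\mu)}\,\varepsilon^2,
$$
$$
(6K)^{-8}\frac{s(\mu)}{R'}\,\varepsilon\le\mathbb E\,W_2\big(\mathcal U(\sigma,\mu,\mathbf P),\mu\big)\le2\varepsilon .
$$

For these measures, neither of the two hypotheses in Han's stability estimate is needed, and the target may even be discrete.

### 1.3. Structure of the paper

Section 2 fixes notation. Section 3 proves the elementary upper bounds and reduces the rest to a linear problem. Section 4 treats that problem for bounded and for log-concave sources, and Section 5 passes from maps to measures. Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|_\sigma$ and $\langle\cdot,\cdot\rangle_\sigma$ for the norm and inner product of $L^2(\sigma)$, and $\omega_n$ for the volume of the unit ball. The random vectors $X,Y$ are independent with law $\sigma$. The uniform probability measure on $S^{n-1}$ is $u$, and $SW_2^2(\sigma,\mu)=\int W_2^2(\sigma^\theta,\mu^\theta)\,du(\theta)$.

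The optimal map $T_\sigma^\mu$ is the gradient of a convex function, and cyclically monotone couplings are optimal [17]. In particular, two nondecreasing functions of one real random variable are optimally coupled. Moreover,
$$
W_2(S_\sharp\sigma,F_\sharp\sigma)=\|F-S\|_\sigma\qquad\text{for }S\in\mathcal S,\ F\in\{T_\sigma^\mu,T_P\}.\tag{2.1}
$$
Hence $\varepsilon(\sigma,\mu)=\varepsilon(T_\sigma^\mu)$.

Since $\theta_i\cdot T_P(X)$ and $\theta_i\cdot T(X)$ have the same law, $T_P$ and $T$ have the same mean and the same norm. The errors we study are unchanged when $\sigma$ or $\mu$ is translated, so we center the measures when convenient.

Let $H_{\theta,t}=\{x:x\cdot\theta=t\}$, and let $\rho_\theta(t)=\int_{H_{\theta,t}}\rho$ be the density of $\sigma^\theta$. For $v\neq0$, let $u_v$ be the uniform probability measure on $S^{n-1}\cap v^\perp$. Put $c_n=|S^{n-2}|/|S^{n-1}|$. This sequence is increasing, $c_2=1/\pi$, and $c_n\le\sqrt n$.

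Polar coordinates, together with the symmetry of a uniformly random orthonormal pair, give
$$
\int_{S^{n-1}}\int_{\theta^\perp}F(\theta,v)\,dv\,du(\theta)=c_n\int_{\mathbb R^n}\frac1{|v|}\int F(\theta,v)\,du_v(\theta)\,dv .\tag{2.2}
$$
Taking $v=y-x$ and integrating in $x$, we obtain a case of the Blaschke–Petkantschin formula:
$$
\int_{S^{n-1}}\!\int_{\mathbb R}\iint_{H_{\theta,t}^2}F(\theta,x,y)\rho(x)\rho(y)\,dx\,dy\,dt\,du
=c_n\,\mathbb E\int\frac{F(\theta,X,Y)}{|X-Y|}\,du_{X-Y}(\theta).\tag{2.3}
$$
Both formulas hold for nonnegative or absolutely integrable integrands.

## 3. Slice-matching maps, compatibility and linearization

### 3.1. Compatible maps and slicing directions

The following contraction property of rearrangements is classical (see, e.g., [3]). It is used in [13] for $G\in\mathcal S$.

**Proposition 3.1.** *For $G\in\mathfrak S(P)\cap L^2(\sigma)$ we have $\|T_P-G\|_\sigma\le\|T-G\|_\sigma$, and hence $\|T-T_P\|_\sigma\le2\|T-G\|_\sigma$.*

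*Proof.* The variables $\theta_i\cdot T_P(X)$ and $\theta_i\cdot G(X)$ are nondecreasing functions of $\theta_i\cdot X$, so they are optimally coupled. The pair $(\theta_i\cdot T(X),\theta_i\cdot G(X))$ has the same marginals. Compare the two costs and sum over $i$. ∎

**Corollary 3.2** (Stability in the slicing directions). *Part 3 of Theorem 1.1 holds.*

*Proof.* Center $\sigma$ and $\mu$, and let $O=QP^t$. Then $\tilde G=OG\circ O^t$ belongs to $\mathfrak S(Q)$, and
$$
T-\tilde G=O(T-G)+(I-O)T+O(G-G\circ O^t).
$$
We have $\|I-O\|_F=\|P-Q\|_F$. The last two terms therefore have norms at most $\|\Sigma_\mu\|_{\rm op}^{1/2}\|P-Q\|_F$ and $L\|\Sigma_\sigma\|_{\rm op}^{1/2}\|P-Q\|_F$. Apply Proposition 3.1 to $Q$ and $\tilde G$. ∎

### 3.2. Linearization

Let $\mathcal E_\theta$ denote conditional expectation given $\theta\cdot x$ under $\sigma$. The operator
$$
\Pi_PV=\sum_{i=1}^n\mathcal E_{\theta_i}(\theta_i\cdot V)\,\theta_i
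$$
is the orthogonal projection onto the square-integrable fields $\sum_if_i(x\cdot\theta_i)\theta_i$, with no monotonicity imposed. Its range contains $\mathcal L=\{x\mapsto ax+b:a\in\mathbb R,\ b\in\mathbb R^n\}$. Let $\Pi_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$.

**Definition 3.3.** We set
$$
q(V)^2=\mathbb E\|\Pi_{\mathbf P}V\|_\sigma^2=n\int\|\mathcal E_\theta(\theta\cdot V)\|_\sigma^2\,du(\theta),\qquad
\lambda(\sigma)=\sup_{0\ne V\perp\mathcal L}\frac{q(V)^2}{\|V\|_\sigma^2}.
$$

Thus $q$ is a seminorm with $\|\Pi_{\mathcal L}V\|_\sigma\le q(V)\le\|V\|_\sigma$. Up to normalization, $1-\lambda(\sigma)$ is the sliced Poincaré–Korn constant of [7], except that we do not restrict $V$ to gradient fields.

**Proposition 3.4.** *Let $V=T-\Pi_{\mathcal L}T$.*

1. *For every $P$ we have $\|T-T_P\|_\sigma^2\ge\varepsilon(T)^2-\|\Pi_PV\|_\sigma^2$. Consequently,*
$$
\mathbb E\|T-T_{\mathbf P}\|_\sigma^2\ge(1-\lambda(\sigma))\,\varepsilon(T)^2 .
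$$
*The constant $1-\lambda(\sigma)$ is the largest one that is valid for all $T$.*
2. *If $T=T_\sigma^\mu$, then $\mathbb E\|T-T_{\mathbf P}\|_\sigma^2\le2\big(1+\sqrt{\lambda(\sigma)}\big)\varepsilon(T)^2$.*

*Proof.* Center $\sigma$ and write $T=a\,\mathrm{id}+b+V$. With $a_-=\max\{-a,0\}$, we have $\varepsilon(T)^2=\|V\|_\sigma^2+a_-^2\|\mathrm{id}\|_\sigma^2$. Since $T_P$ lies in the range of $\Pi_P$,
$$
\|T-T_P\|_\sigma^2=\|V\|_\sigma^2-\|\Pi_PV\|_\sigma^2+\|T_P-\Pi_PT\|_\sigma^2 .
$$
Monotonicity gives $\langle T_P,\mathrm{id}\rangle_\sigma\ge0$, so $\langle T_P-\Pi_PT,\mathrm{id}\rangle_\sigma\ge-a\|\mathrm{id}\|_\sigma^2$. The last term in the display is therefore at least $a_-^2\|\mathrm{id}\|_\sigma^2$. This proves the inequalities in part 1.

For optimality, fix a nonzero $V\perp\mathcal L$ and let $T=\mathrm{id}+\tau V$. By Lemma C.1, $(T_P-\mathrm{id})/\tau\to\Pi_PV$ in $L^2(\sigma)$ as $\tau\downarrow0$. Proposition 3.1 justifies dominated convergence in $P$, so
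$$
\lim_{\tau\downarrow0}\frac{\mathbb E\|T-T_{\mathbf P}\|_\sigma^2}{\varepsilon(T)^2}=1-\frac{q(V)^2}{\|V\|_\sigma^2}.\tag{3.1}
$$

If $T$ is optimal, it is monotone, so $a\ge0$ and $\varepsilon(T)=\|V\|_\sigma$. The field $W=T_P-a\,\mathrm{id}-b$ satisfies $\|W\|_\sigma\le\|V\|_\sigma$ by Proposition 3.1. Hence
$$
\|T-T_P\|_\sigma^2=\|V\|_\sigma^2+\|W\|_\sigma^2-2\langle\Pi_PV,W\rangle_\sigma\le2\|V\|_\sigma^2+2\|V\|_\sigma\|\Pi_PV\|_\sigma .
$$
Averaging over $P$ proves part 2. ∎

## 4. Recovery and stability properties

### 4.1. Sources with bounded densities

**Proposition 4.1.** *If $\sigma$ is $(K,R)$-bounded, then $1-\lambda(\sigma)\ge(3K)^{-6}$. In particular, part 1 of Theorem 1.1 holds.*

*Proof.* The bound on $\lambda(\sigma)$ is proved in Appendix A. The last assertion follows from Propositions 3.1 and 3.4. ∎

The idea is that if $\theta\cdot V$ is nearly a function of $\theta\cdot x$ for most $\theta$, then $V(x)-V(y)$ is nearly parallel to $x-y$ for most pairs. A second-moment computation then shows that $V$ is close to $\mathcal L$. For finite point sets, statements of the latter kind are known as parallel rigidity; see, e.g., [8].

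### 4.2. Log-concave sources

**Proposition 4.2.** *Let $\sigma$ be isotropic and log-concave, and let $\Omega=\{|x|\le2\sqrt n\}$. There is a universal $C$ such that*
$$
q(V)\le\frac C{\sqrt n}\|V\|_\sigma+C\,q(V\mathbf 1_{\Omega^c})\qquad\text{for all }V\perp\mathcal L.\tag{4.1}
$$
*In cases* (a) *and* (b) *of Theorem 1.1, $\lambda(\sigma)\le C/n$, where $C$ may depend on $\beta$ in case* (b).

*Proof.* See Appendix B. ∎

This is an operator-norm form of a phenomenon found by Hall and Li [6]: conditional expectations given a typical projection are almost linear.

**Corollary 4.3** (Optimal constants). *Part 2 of Theorem 1.1 holds. More precisely, for each source covered there, the ratio $\mathbb E\|T-T_{\mathbf P}\|_\sigma^2/\varepsilon(T)^2$ over optimal maps $T$ has infimum at most $1-2/(n+2)$ and supremum at least $2-C/\sqrt n$.*

*Proof.* The two inequalities follow from Propositions 3.4 and 4.2.

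An isotropic convex body contains the unit ball and lies in the ball of radius $n+1$ [9]. Thus Proposition 4.1 applies with $K=n+1$. Using it for $n\le2C$, and the bound $1-C/n$ otherwise, gives the universal constant $c$.

For the infimum, take $V(x)=Bx$ with $B\neq0$ symmetric and traceless. Then $V\perp\mathcal L$ and $\|V\|_\sigma=\|B\|_F$. Testing against $\theta\cdot x$ gives $\|\mathcal E_\theta(\theta\cdot V)\|_\sigma\ge|\theta^tB\theta|$, so
$$
q(V)^2\ge n\int(\theta^tB\theta)^2\,du=\frac2{n+2}\|B\|_F^2 .
$$
The map $\mathrm{id}+\tau V$ is optimal for small $\tau$, and (3.1) applies.

For the supremum, take $T(x)=x_1e_1$. Then $\|T\|_\sigma=\|T_P\|_\sigma=1$, $\varepsilon(T)\le1$, and $q(T)^2\le1/n+\lambda(\sigma)$. Therefore
$$
\mathbb E\|T-T_{\mathbf P}\|_\sigma^2=2-2\,\mathbb E\langle\Pi_{\mathbf P}T,T_{\mathbf P}\rangle_\sigma\ge2-2q(T)\ge2-C/\sqrt n. \qquad\blacksquare
$$

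**Remark 4.4.** For every isotropic log-concave source, (4.1) and Proposition 3.4 give
$$
\mathbb E\|T-T_{\mathbf P}\|_\sigma^2\ge\Big(1-\frac Cn\Big)\varepsilon(T)^2-C\int_{|x|>2\sqrt n}|T-\Pi_{\mathcal L}T|^2\,d\sigma .
$$
The next example shows that the last term cannot be dropped.

**Example 4.1.** In each dimension $n\ge2$, the ratio $\sup_P\|T-T_P\|_\sigma/\varepsilon(T)$ can be arbitrarily small, with $\sigma$ isotropic and log-concave and $T$ optimal.

Write $x=(x_1,x')$ and condition the standard Gaussian on the cone $\{|x'|\le\eta(x_1+\eta^{-2})\}$. As $\eta\to0$, the covariance tends to $I$. By axial symmetry, normalization yields isotropic log-concave measures on arbitrarily narrow circular cones. Their densities are continuous and positive on the closed cone.

Translate such a cone to $\{|x'|\le\delta x_1\}$, where $\delta\le1/4$. For $h>0$, let $f(t)=\min\{t-h,0\}$ and $T(x)=f(x_1)e_1$. This is the gradient of a convex function.

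Given $P$, put $a_i=\theta_i\cdot e_1$. Define $G\in\mathfrak S(P)$ by $f_i(t)=a_if(t/a_i)$ if $|a_i|\ge\sqrt\delta$, and by $f_i=0$ otherwise. In the first case, $|\theta_i\cdot x/a_i-x_1|\le\sqrt\delta\,x_1$ on the cone. In both cases it follows that $|\theta_i\cdot(T-G)|\le2\sqrt\delta\,h\,\mathbf 1_{\{x_1\le2h\}}$. By Proposition 3.1,
$$
\|T-T_P\|_\sigma^2\le16n\delta h^2\,\sigma(x_1\le2h),\qquad\text{while}\qquad\|T\|_\sigma^2\ge\tfrac14h^2\,\sigma(x_1\le h/2).
$$
As $h\to0$, the quotient of the two probabilities tends to $4^n$. Also $\varepsilon(T)/\|T\|_\sigma\to1$, because $\mathcal L$ is finite-dimensional and $\sigma(T\ne0)\to0$. For small $h$ we thus have $\sup_P\|T-T_P\|_\sigma^2\le C_n\delta\,\varepsilon(T)^2$.

## 5. Affine effects and registration problems

By [13, Theorem 1.2], a small deficit implies that registering $\sigma$ by a shift and scaling to $\mu$ or to $\mathcal U(\sigma,\mu,\mathbf P)$ gives nearly the same map. We show that a small deficit forces the registration itself to be nearly exact.

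The proof applies Proposition 4.1 to the law of $X+T(X)$. That law has a bounded density but may have no further regularity, so the generality of Proposition 4.1 is needed here.

**Proposition 5.1** (Stability of the deficit). *If $\sigma$ is $(K,R)$-bounded and $\mu$ is supported in a ball of radius $R'$, then*
$$
D(\sigma,\mu)\ge(5K)^{-8}\frac R{R'}\,\varepsilon(\sigma,\mu)^2 .
$$

*Proof.* Let $T=T_\sigma^\mu$ and $\varepsilon=\varepsilon(T)$. Since $\|T_P\|_\sigma=\|T\|_\sigma$, we have $D=\mathbb E D_{\mathbf P}$, where
$$
D_P=\|T-\mathrm{id}\|_\sigma^2-\|T_P-\mathrm{id}\|_\sigma^2=2\langle\mathrm{id},T_P-T\rangle_\sigma .\tag{5.1}
$$
This expression is invariant under translations and homogeneous of degree one under dilations of either measure. We may thus assume that $R=R'=1$ and that both measures are centered.

Let $Z=X+T(X)$ have law $\nu$, and write $T=\nabla\varphi$ with $\varphi$ convex. Then $X=J(Z)$, where the resolvent $J=(\mathrm{id}+\partial\varphi)^{-1}$ is $1$-Lipschitz [14]. For compact $A$ we get
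$$
\nu(A)\le\sigma(J(A))\le K^n|A|/\omega_n .
$$
Since $\nu$ is supported in a ball of radius $2$, it is $(2K,2)$-bounded.

Fix $\theta$. Let $g$ be a bounded nondecreasing version of $T_{\sigma^\theta}^{\mu^\theta}$, let $\phi$ be a primitive of $g$, and let $p_\theta=(\mathrm{id}+\partial\phi)^{-1}$. We use Carlier's refinement [2] of the Fenchel–Young inequality:
$$
\phi(s)+\phi^*(t)-st\ge\big(s-p_\theta(s+t)\big)^2 .
$$
To verify it, put $s'=p_\theta(s+t)$ and $t'=s+t-s'\in\partial\phi(s')$, and add the inequalities $\phi(s)\ge\phi(s')+t'(s-s')$ and $\phi^*(t)\ge ts'-\phi(s')$.

Take $s=\theta\cdot X$ and $t=\theta\cdot T(X)$. Since $t$ and $g(s)$ have the same law, the left side has expectation $\mathbb E[s(g(s)-t)]$. Summing over the columns of $P$ gives
$$
\tfrac12D_P\ge\sum_i\mathbb E\big(\theta_i\cdot J(Z)-p_{\theta_i}(\theta_i\cdot Z)\big)^2\ge\|J-\Pi_PJ\|_\nu^2,
$$
where the projections are now those of $L^2(\nu)$. Proposition 4.1 for $\nu$ yields
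$$
D\ge2(6K)^{-6}\|J-\Pi_{\mathcal L}J\|_\nu^2 .
$$

The pairs $(X,Z)$ and $(X,T(X))$ of centered random vectors have the same $2\times2$ Gram determinant in $L^2$. Since $\mathbb E[X\cdot T(X)]\ge0$, this means
$$
s(\nu)^2\,\|J-\Pi_{\mathcal L}J\|_\nu^2=s(\sigma)^2\varepsilon^2 .
$$
We have $s(\nu)^2\le4$. For $r\le1/K$ we have $\sigma(|x|\le r)\le(Kr)^n\le(Kr)^2$, so
$$
s(\sigma)^2\ge\int_0^{1/K}2r(1-K^2r^2)\,dr=\frac1{2K^2}.
$$
Altogether, $D\ge\varepsilon^2/(4\cdot6^6K^8)\ge(5K)^{-8}\varepsilon^2$. ∎

**Corollary 5.2** (Converse for measures). *Theorem 1.2 holds.*

*Proof.* Center both measures. Let $T=T_\sigma^\mu$, $r=s(\mu)/s(\sigma)$ and $S=r\,\mathrm{id}$. Let $\kappa\in[0,1]$ be the cosine of the angle between $T$ and $\mathrm{id}$ in $L^2(\sigma)$. Then
$$
\|T-S\|_\sigma^2=2s(\mu)^2(1-\kappa)\le2s(\mu)^2(1-\kappa^2)=2\varepsilon^2 .
$$
By (5.1), $rD_P=\|T-S\|_\sigma^2-\|T_P-S\|_\sigma^2$. This gives $D\le2\varepsilon^2/r$.

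By (2.1) and the triangle inequality for $W_2$, it also gives
$$
rD_P\le2\|T-S\|_\sigma\big(\|T-S\|_\sigma-\|T_P-S\|_\sigma\big)\le2\sqrt2\,\varepsilon\,W_2(\mathcal U(\sigma,\mu,P),\mu).
$$
Average over $P$, and use Proposition 5.1, $s(\sigma)\le R$ and $2\sqrt2\le(6/5)^8$. This proves the lower bound on $\mathbb E\,W_2$. The upper bound $2\varepsilon$ is from [13] and follows from Proposition 3.1. ∎

**Remark 5.3.** Under the assumptions of Proposition 5.1, the deficit also controls recovery in every basis. Indeed, Proposition 3.1 gives
$$
\sup_P\|T_\sigma^\mu-T_P\|_\sigma^2\le4(5K)^8\frac{R'}R\,D(\sigma,\mu).
$$

## 6. Conclusion

For the sources considered here, one slice-matching step in a random basis is accurate precisely when the map is close to a shift and scaling. In high dimensions, for convex bodies and smooth log-concave densities in isotropic position, the root mean square error for optimal maps is asymptotically between $1$ and $\sqrt2$ times that of the best shift and scaling.

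We do not claim that the powers of $K$, or the order $n^{-1/2}$ in the upper bound, are optimal. We also leave open whether the factor $s(\mu)/R'$ in Theorem 1.2 can be removed.

## Appendix A. Proofs for Section 4.1

*Proof of Proposition 4.1.* Rescale so that $R=1$, center $\sigma$, and put $M=2K^2$. For vectors $v,w$ we use the exterior product, with $|v\wedge w|^2=|v|^2|w|^2-(v\cdot w)^2$.

**Step 1: distances to lines.** The unit ball contains a double cone of volume $2\omega_{n-1}/n$, so $2\omega_{n-1}/\omega_n\le n\le2^{n-1}$. For every affine line $\ell$ it follows that
$$
\mathbb P(\operatorname{dist}(X,\ell)\le r)\le K^n\,\frac{2\omega_{n-1}}{\omega_n}\,r^{n-1}\le(Mr)^{n-1}.
$$
Integrating this bound gives
$$
\mathbb E\operatorname{dist}(X,\ell)^2\ge\int_0^{1/M}2r(1-Mr)\,dr=\frac1{3M^2}.\tag{A.1}
$$
For $n\ge3$ it also gives $\mathbb E\operatorname{dist}(X,\ell)^{-1}\le M+\int_M^\infty(M/t)^2dt=2M$.

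Let $x\in\mathbb R^n$ and $e\in S^{n-1}$. For $n\ge3$, formula (2.2) in the space $e^\perp$ yields
$$
\int\rho_\theta(\theta\cdot x)\,du_e(\theta)=c_{n-1}\,\mathbb E\operatorname{dist}(X,x+\mathbb Re)^{-1}\le2Mc_n .
$$
For $n=2$ the same upper bound holds, because $\rho_\theta\le2K^2/\pi=Mc_2$.

Writing a standard Gaussian vector of $e^\perp$ in polar coordinates shows that $\int|\theta\cdot w|\,du_e\ge\sqrt{2/(\pi n)}\,|e\wedge w|$. By Cauchy–Schwarz,
$$
\int\frac{(\theta\cdot w)^2}{\rho_\theta(\theta\cdot x)}\,du_e(\theta)\ge\frac{|e\wedge w|^2}{\pi nMc_n},\tag{A.2}
$$
provided the denominator is positive $u_e$-almost everywhere.

**Step 2: from slices to pairs of points.** Let $V\perp\mathcal L$ and $\Delta=V(X)-V(Y)$. The quantity $\|V\|_\sigma^2-q(V)^2$ is $n$ times the average conditional variance of $\theta\cdot V$ given $\theta\cdot x$. Express each conditional variance through two independent points of the hyperplane. Then (2.3) gives
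$$
\|V\|_\sigma^2-q(V)^2=\frac{nc_n}2\,\mathbb E\left[\frac1{|X-Y|}\int\frac{(\theta\cdot\Delta)^2}{\rho_\theta(\theta\cdot X)}\,du_{X-Y}(\theta)\right].
$$
The denominator vanishes only on a null set, as one sees by applying (2.3) to the indicator of its zero set. By (A.2) and $|X-Y|\le2$,
$$
\|V\|_\sigma^2-q(V)^2\ge\frac1{16\pi M}\,\mathbb E|(X-Y)\wedge\Delta|^2 .\tag{A.3}
$$

**Step 3: the second moment.** We have
$$
(X-Y)\wedge\Delta=X\wedge V(X)+Y\wedge V(Y)-H,\qquad H=X\wedge V(Y)+Y\wedge V(X).
$$
Both $X$ and $V(X)$ are centered, so $\mathbb E[H\mid X]=\mathbb E[H\mid Y]=0$. Thus $H$ is orthogonal to the first two terms, and $\mathbb E|(X-Y)\wedge\Delta|^2\ge\mathbb E|H|^2$. Expanding the square,
$$
\mathbb E|H|^2=2\,\mathbb E|X\wedge V(Y)|^2+2\,\|\mathbb E[V(X)X^t]\|_F^2-2\,\langle V,\mathrm{id}\rangle_\sigma^2 .
$$
The last term is zero. By (A.1), applied to the line spanned by $V(Y)$, the first term is at least $2\|V\|_\sigma^2/(3M^2)$. Inserting this into (A.3) gives
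$$
1-\lambda(\sigma)\ge\frac1{24\pi M^3}=\frac1{192\pi K^6}\ge(3K)^{-6}.\qquad\blacksquare
$$

## Appendix B. Proofs for Section 4.2

### B.1. Key facts

In this appendix $\sigma$ is isotropic and log-concave. Since $q(V)\le\|V\|_\sigma$, we may assume that $n$ exceeds a large constant. Constants are universal, except that they may depend on $\beta$ when assumption (b) is used. We rely on three known results.

- **Thin shell** [11, Corollary 1.3]. For $t>0$, we have $\mathbb P\big(\big||X|^2-n\big|\ge t\sqrt n\big)\le Ce^{-c\sqrt t}$.
- **Slicing** [10], in its equivalent form for log-concave densities. We have $\rho\le C^n$.
- **Gaussian slices** [5, Theorem 1]. Let $\gamma$ be the standard Gaussian density on $\mathbb R$. There are a universal $\alpha\in(0,1/10]$ and a set $\Theta\subset S^{n-1}$ with $u(\Theta^c)\le n^{-3}$ such that
$$
\tfrac12\gamma(t)\le\rho_\theta(t)\le2\gamma(t)\qquad(\theta\in\Theta,\ |t|\le n^\alpha).\tag{B.1}
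$$

Put $\xi(x)=|x|^2/n-1$ and $\zeta(x,y)=(\xi(x),\xi(y),x\cdot y/n)$. Let $\mathcal G$ be the event that $\zeta(X,Y)\in[-\frac1{10},\frac1{10}]^3$. The vectors $(X\pm Y)/\sqrt2$ are also isotropic and log-concave. The thin-shell bound for them and for $X$ gives
$$
\mathbb E|\zeta(X,Y)|^4\le Cn^{-2},\qquad\mathbb P(\mathcal G^c)+\sigma(\Omega^c)\le Ce^{-cn^{1/4}}.\tag{B.2}
$$

Finally, suppose that $0\le f\le C^n$ and $\int f\le1$. Then $f$ has mass at most $(C's)^n$ in any ball of radius $s\sqrt n$. Hence
$$
\sup_x\int\Big(\frac{\sqrt n}{|x-y|}\Big)^kf(y)\,dy\le C_k\qquad(n\ge2k).\tag{B.3}
$$

### B.2. Fields supported in the bulk

The next proof linearizes a kernel around the typical values of $|x|^2$, $|y|^2$ and $x\cdot y$, as El Karoui [4] does for kernel matrices.

**Lemma B.1.** *If $V$ vanishes outside $\Omega$, then $q(V)\le C\big(\|\Pi_{\mathcal L}V\|_\sigma+n^{-1/2}\|V\|_\sigma\big)$.*

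*Proof.* With $m_\theta(t)=\int_{H_{\theta,t}}(\theta\cdot V)\rho$, we have $q(V)^2=n\iint m_\theta^2/\rho_\theta\,dt\,du$.

**Step 1: a polynomial weight.** Directions outside $\Theta$ contribute at most $n^{-2}\|V\|_\sigma^2$. For $x\in\Omega$, the standard bound on spherical caps gives $u(|\theta\cdot x|>\log n)\le2e^{-(\log n)^2/8}$. By Jensen's inequality, the region $|t|>\log n$ therefore contributes at most $\|V\|_\sigma^2/n$.

Define
$$
w(t)=\sum_{k=0}^{k_0}\frac{(t^2/2)^k}{k!},\qquad k_0=\lceil(\log n)^2\rceil .
$$
Markov's inequality for a Poisson variable shows that $w(t)\ge\frac12e^{t^2/2}$ for $|t|\le\log n$. By (B.1), the remaining part of $q(V)^2$ is at most $C\mathcal I$, where
$$
\mathcal I=n\iint m_\theta^2\,w\,dt\,du=\mathbb E\big[V(X)^t\mathcal K(X,Y)V(Y)\big],\qquad
\mathcal K(x,y)=\frac{nc_n}{|x-y|}\int\theta\theta^tw(\theta\cdot x)\,du_{x-y}(\theta).
$$
Here we used (2.3). The expectation converges absolutely by (B.3) and Cauchy–Schwarz.

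On $[-2\sqrt n,2\sqrt n]$ we have $w\le e^{C(\log n)^3}$. By Hölder's inequality, (B.2) and (B.3), the event $\mathcal G^c$ contributes to $\mathcal I$ at most
$$
n^{3/2}e^{C(\log n)^3}\big(\mathbb E|X-Y|^{-4}\big)^{1/4}\,\mathbb P(\mathcal G^c)^{1/4}\,\|V\|_\sigma^2\le\|V\|_\sigma^2/n .
$$

**Step 2: the kernel on $\mathcal G$.** Let $e=(x-y)/|x-y|$, $z=x-(x\cdot e)e$ and $s=|z|^2/n$. The point $z$ is the point of the line through $x$ and $y$ that is closest to the origin. On $\mathcal G$ we therefore have $|x-y|^2\ge1.6\,n$ and $s\le|x+y|^2/(4n)\le0.6$. Also $\theta\cdot x=\theta\cdot z$ for $\theta\perp e$.

For a standard Gaussian vector $g$ in $e^\perp$,
$$
\mathbb E[gg^t(g\cdot z)^{2k}]=(2k-1)!!\,\big(|z|^{2k}(I-ee^t)+2k|z|^{2k-2}zz^t\big).
$$
Dividing by $\mathbb E|g|^{2k+2}=\prod_{j=0}^k(n-1+2j)$ and summing over $k$, we obtain
$$
\mathcal K(x,y)=\frac{c_n}{|x-y|}\Big(\psi(s)(I-ee^t)+2\psi'(s)\frac{zz^t}n\Big),\qquad
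\psi(s)=\sum_{k=0}^{k_0}\frac{(2k-1)!!}{2^kk!}\,s^k\prod_{j=0}^k\frac n{n-1+2j}.
$$
The coefficients of $\psi$ lie in $[0,2]$. So $\psi$ and its first three derivatives are bounded on $[0,0.6]$, uniformly in $n$.

The quantities $|x-y|/\sqrt n$ and $s$ are fixed smooth functions of $\zeta$ on the cube $[-\frac1{10},\frac1{10}]^3$. So are the coefficients of $e$ and $z/\sqrt n$ with respect to $x/\sqrt n$ and $y/\sqrt n$. Since $c_n\le\sqrt n$, on $\mathcal G$ we have
$$
\mathcal K=b_0(\zeta)I+\frac1n\big(b_1(\zeta)xy^t+b_2(\zeta)xx^t+b_3(\zeta)yy^t+b_4(\zeta)yx^t\big),\qquad\|b_j\|_{C^2}\le C .
$$

Put $v(x)=V(x)\cdot x/\sqrt n$. Then $V(x)^t\mathcal K(x,y)V(y)$ is a sum of five terms $b_j(\zeta)\,F(x)\cdot G(y)$. Here $F$ and $G$ belong to the list
$$
V,\qquad v,\qquad vx/\sqrt n,\qquad Vx^t/\sqrt n,\qquad xV^t/\sqrt n,\tag{B.4}
$$
and matrices carry the Frobenius inner product.

**Step 3: Taylor expansion.** Write $[F]=|\mathbb EF(X)|+n^{-1/2}\|F\|_\sigma$. We claim that
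$$
\big|\mathbb E[\mathbf 1_{\mathcal G}\,b_j(\zeta)\,F(X)\cdot G(Y)]\big|\le C[F][G].\tag{B.5}
$$
The expansion $\mathbf 1_{\mathcal G}b_j(\zeta)=b_j(0)+\nabla b_j(0)\cdot\zeta+O(|\zeta|^2)$ holds everywhere, since $|\zeta|\ge1/10$ off $\mathcal G$. We bound its terms in turn.

- The constant term contributes at most $C|\mathbb EF||\mathbb EG|$.
- The terms in $\xi(X)$ and $\xi(Y)$ factorize by independence, and $|\mathbb E[\xi F]|\le Cn^{-1/2}\|F\|_\sigma$ by (B.2). The same holds for $G$.
- The coordinates of $X$ are orthonormal, so Bessel's inequality gives $|\mathbb E[F(X)\otimes X]|\le\|F\|_\sigma$. The term in $X\cdot Y/n$ thus contributes at most $C\|F\|_\sigma\|G\|_\sigma/n$.
- The remainder contributes at most $C(\mathbb E|\zeta|^4)^{1/2}\|F\|_\sigma\|G\|_\sigma\le C\|F\|_\sigma\|G\|_\sigma/n$.

This proves (B.5).

Every function in (B.4) has norm at most $4\|V\|_\sigma$. The first two have means of size at most $\|\Pi_{\mathcal L}V\|_\sigma$. By Bessel's inequality, the last three have means of size at most $2n^{-1/2}\|V\|_\sigma$. The lemma now follows from (B.5). ∎

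### B.3. Fields supported in the tail

The next lemma compares two length scales. The projection of a small set is smooth on a scale determined by its volume, while the density $\rho_\theta$ that dominates it decays on a much shorter scale. The set can therefore fill only a small part of most slices through its points.

**Lemma B.2.** *Assume* (a) *or* (b). *For every Borel set $A\subset\Omega^c$,*
$$
\int\|\mathcal E_\theta\mathbf 1_A\|_\sigma^2\,du(\theta)\le Cn^{-3}\sigma(A).
$$

*Proof.* Let $p=\sigma(A)>0$ and $N=n^3$.

**Step 1: reduction to a bounded density.** In case (a), set $A'=A$ and $r=p^{1/n}$.

In case (b), set $r=1$, $A''=A\cap\{\rho>(2\sqrt\beta)^np\}$ and $A'=A\setminus A''$. Then $|A''|\le(2\sqrt\beta)^{-n}$. The Hessian bound gives, for all $y$ and $\theta$,
$$
\rho_\theta(\theta\cdot y)\ge\rho(y)\int_{\theta^\perp}e^{-\nabla U(y)\cdot v-\beta|v|^2/2}\,dv\ge(2\pi/\beta)^{(n-1)/2}\rho(y).
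$$
By (2.2), for large $n$,
$$
\int\mathcal E_\theta\mathbf 1_{A''}(x)\,du\le\beta^{(n-1)/2}c_n\int_{A''}\frac{dy}{|y-x|}\le\beta^{(n-1)/2}c_n\big(|A''|+2\omega_n\big)\le\frac1N .
$$
Integrating over $x\in A''$ with respect to $\sigma$ gives $\int\|\mathcal E_\theta\mathbf 1_{A''}\|_\sigma^2\,du\le p/N$.

In both cases it remains to treat $A'$. The function $f=\rho\mathbf 1_{A'}/p$ satisfies $\int f\le1$ and $f\le(C/r)^n$.

**Step 2: smoothness of the projections.** For an integer $j\ge1$, put
$$
B_j(\theta)=r^j\int_{\mathbb R}|s|^{j-1}|\hat f(s\theta)|\,ds,\qquad\text{where }\hat f(y)=\int e^{-ix\cdot y}f(x)\,dx .
$$
We claim that $\int B_j\,du\le C_j$ when $n$ is large in terms of $j$.

By rescaling, it suffices to consider $r=1$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For fixed $k$, (B.3) gives
$$
\mathbb E|\hat f(sg/\sqrt n)|^2=\iint e^{-s^2|x-y|^2/(2n)}f(x)f(y)\,dx\,dy\le\min\{1,C_k|s|^{-k}\}.
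$$
Take $k=2i+2$, multiply by $|s|^{2i}$ and integrate in $s$. This yields
$$
\mathbb E\big[(\sqrt n/|g|)^{2i+1}\big]\iint|s|^{2i}|\hat f(s\theta)|^2\,ds\,du\le C_i .
$$
The first factor is at least $1$ by Jensen's inequality. By Cauchy–Schwarz, $B_j^2\le\pi\int(|s|^{2j-2}+|s|^{2j})|\hat f(s\theta)|^2ds$. The claim follows.

Fix $j=\lceil4/\alpha\rceil$, and let $M_\theta(t)=\int_{\theta\cdot x>t}f$. By Fourier inversion, for almost every $\theta$ the function $M_\theta$ is of class $C^j$, with
$$
\|M_\theta'\|_\infty\le B_1(\theta)/r,\qquad\|M_\theta^{(j)}\|_\infty\le B_j(\theta)/r^j .\tag{B.6}
$$

**Step 3: decay of the slices of $\sigma$.** Let $\theta\in\Theta$, $t_1=n^\alpha$ and $\tau=Np/r$. We have $\tau\le N\sqrt p$, and $2\alpha<1/4$. By (B.1) and (B.2), the interval $I_\theta=\{\rho_\theta>\tau\}$ thus contains $[-t_1,t_1]$. Let $a$ be its right endpoint. We claim that
$$
\rho_\theta(t)\le\tau e^{-(t-a)/\ell}\quad\text{for }t>a,\qquad\text{where }\ell=32r/t_1 .\tag{B.7}
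$$

By (B.1), $\rho_\theta(t_1)\le e^{-t_1^2/4}\rho_\theta(0)$. In case (b), concavity shows that $\log\rho_\theta$ has slope at most $-t_1/4$ beyond $t_1$. This gives (B.7).

In case (a), the function $\chi=\rho_\theta^{1/(n-1)}$ is concave on its support by Brunn's theorem. We have $\chi(0)\ge1/2$ and $\chi(t_1)/\chi(0)\le1-t_1^2/(8(n-1))$. The slope of $\chi$ beyond $t_1$ is therefore at most $-t_1/(16(n-1))$. Moreover, $\tau^{1/(n-1)}=N^{1/(n-1)}r\le2r$. For $t>a$ in the support, it follows that
$$
\chi(t)\le\tau^{1/(n-1)}\Big(1-\frac{t-a}{(n-1)\ell}\Big).
$$
Raising this to the power $n-1$ gives (B.7).

**Step 4: comparison of the scales.** Put $f_\theta=-M_\theta'$. Then $pf_\theta\le\rho_\theta$ almost everywhere, and
$$
\|\mathcal E_\theta\mathbf 1_{A'}\|_\sigma^2=\int\frac{(pf_\theta)^2}{\rho_\theta}\,dt .
$$
By (B.6), the interval $I_\theta$ contributes at most $p^2B_1/(r\tau)=pB_1/N$. The half-line $t>a$ contributes at most $pM_\theta(a)$.

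Let $h=2\ell\log N$. By (B.7) and $\ell\le r$,
$$
M_\theta(a+h)\le(\tau\ell/p)N^{-2}\le1/N .
$$
The $j$-th forward difference of $M_\theta$ at $a$ with step $h$ has absolute value at most $h^j\|M_\theta^{(j)}\|_\infty$. Since $M_\theta$ is nonnegative and nonincreasing,
$$
M_\theta(a)\le2^jM_\theta(a+h)+(h/r)^jB_j\le(2^j+B_j)/N .
$$
In the last step we used $h/r=192\,n^{-\alpha}\log n$ and $j\alpha\ge4$.

The half-line to the left of $I_\theta$ is treated in the same way. Directions outside $\Theta$ contribute at most $p/N$. Integrating in $\theta$ and using Step 2 completes the proof. ∎

We pass from sets to functions by a dyadic decomposition, in the manner of Bilu and Linial [1].

**Lemma B.3.** *Assume* (a) *or* (b). *If $V$ vanishes on $\Omega$, then $q(V)^2\le C\|V\|_\sigma^2/n$.*

*Proof.* For $i\in\mathbb Z$, let $A_i=\{2^{i-1}<|V|\le2^i\}$ and $d_i=2^i\sigma(A_i)^{1/2}$. Then $\sum_id_i^2\le4\|V\|_\sigma^2$. Since $|\mathcal E_\theta(\theta\cdot V)|\le\mathcal E_\theta|V|$,
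$$
q(V)^2\le n\sum_{i,k}2^{i+k}\Gamma_{ik},\qquad\Gamma_{ik}=\int\langle\mathcal E_\theta\mathbf 1_{A_i},\mathcal E_\theta\mathbf 1_{A_k}\rangle_\sigma\,du .
$$
Lemma B.2 and Cauchy–Schwarz give $2^{i+k}\Gamma_{ik}\le Cn^{-3}d_id_k$. The trivial bound $\Gamma_{ik}\le\sigma(A_k)$ gives $2^{i+k}\Gamma_{ik}\le2^{i-k}d_k^2$.

Let $m=\lceil2\log_2n\rceil$. Use the first bound for $|i-k|\le m$, the second for $i<k-m$, and symmetry for $k<i-m$. We obtain
$$
q(V)^2\le4n\big(C(2m+1)n^{-3}+2^{1-m}\big)\|V\|_\sigma^2\le C\|V\|_\sigma^2/n.\qquad\blacksquare
$$

### B.4. Proof of Proposition 4.2

Let $V\perp\mathcal L$, and put $V_1=V\mathbf 1_\Omega$ and $V_2=V\mathbf 1_{\Omega^c}$. Then
$$
\|\Pi_{\mathcal L}V_1\|_\sigma=\|\Pi_{\mathcal L}V_2\|_\sigma\le q(V_2).
$$
Since $q(V)\le q(V_1)+q(V_2)$, Lemma B.1 applied to $V_1$ gives (4.1). Under (a) or (b), Lemma B.3 applied to $V_2$ then gives $\lambda(\sigma)\le C/n$. ∎

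## Appendix C. Other technical details

The following is an $L^2$ form of the classical formula for the derivative of a quantile.

**Lemma C.1.** *Let $Z,W$ be square-integrable real random variables, and suppose that $Z$ has a density. Let $g_\tau$ be the nondecreasing map sending the law of $Z$ to the law of $Z+\tau W$. Then $(g_\tau(Z)-Z)/\tau\to\mathbb E[W\mid Z]$ in $L^2$ as $\tau\downarrow0$.*

*Proof.* By the optimality of monotone couplings, $(g_\tau(Z)-Z)/\tau$ depends on $W\in L^2$ in a $1$-Lipschitz way. So does $\mathbb E[W\mid Z]$. We may therefore assume that $W$ takes finitely many values $w_k$.

Let $F_k(t)=\mathbb P(Z\le t,\ W=w_k)$. For almost every $z$ with respect to the law of $Z$, all $F_k$ are differentiable at $z$ and $\sum_kF_k'(z)>0$. At such a point,
$$
|g_\tau(z)-z|\le\tau\max_k|w_k|,\qquad\sum_kF_k(g_\tau(z)-\tau w_k)=\sum_kF_k(z).
$$
A first-order expansion gives $\sum_kF_k'(z)\,(g_\tau(z)-z-\tau w_k)=o(\tau)$. Thus
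$$
\frac{g_\tau(z)-z}\tau\to\frac{\sum_kw_kF_k'(z)}{\sum_kF_k'(z)}=\mathbb E[W\mid Z=z].
$$
Bounded convergence completes the proof. ∎
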